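# Which Sensor Placements Can Be Optimal for Intruder Detection?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A team of $M$ identical sensors with finitely many output levels is placed on $N\ge M$ points to locate a uniformly distributed intruder. We prove that every placement, except $(1,1)$ when $M=N=2$, is the unique optimum for some sensor with at most $\sqrt{2M}+4$ levels. For $M<N$, the placements that can be uniquely worst are exactly the vertices of the integer partition polytope. When the sensor is part of the input and its number of levels may grow with $M$, finding an exactly optimal placement is NP-hard. Under the Exponential Time Hypothesis, the exponent $\sqrt M$ of exhaustive search is then best possible.

## I. Introduction

Detection theory meets resource allocation whenever measurements must be committed before any of them is seen. Even among identical alternatives the best allocation can be uneven, since the value of information is not concave in the number of measurements [2]. This has been studied for Bernoulli samples in [3] and for Gaussian variables in [4]. Each of these works fixes a family of observation laws and describes its optimal allocations. This paper goes in the opposite direction: we fix the allocation and look for an observation law.

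We work in the framework of Malik, Martins, and Swami [1]. An intruder is uniform on $N$ points, and $M\le N$ identical sensors are distributed over these points. A placement is thus a partition of $M$, and there are $2^{\Theta(\sqrt M)}$ candidates. For binary sensors, [1] proves that the uniform placement is never strictly optimal when $M=N$, and conjectures that the search can be confined to one majorization chain. Such rules are attractive because they need no knowledge of the sensor parameters. We ask which placements can be discarded in advance if a sensor may report more than two levels, for instance an alarm together with a confidence grade. We obtain three results.

- For $M\le N$, the only placement that can be discarded is $(1,1)$ on two points. Any other placement with $d$ distinct nonzero entries is the unique optimum for a sensor with at most $d+4$ levels (Theorem 4.1).
- For $M<N$, a placement is uniquely worst for some sensor if and only if it is a vertex of the integer partition polytope. There are only $M^{O(\log M)}$ such placements (Theorem 4.2).
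- With the sensor as input and the number of levels unrestricted, exact optimization is NP-hard, even when each placement can be evaluated in polynomial time. Under the Exponential Time Hypothesis it cannot be done in time $2^{o(\sqrt M)}$ times a polynomial in the input length (Theorem 5.1).

The main tool is a construction of sensors whose rare outputs make the error probability imitate a prescribed function of the placement. The key function is a squared distance between tail functions, which arises through the classical identity behind the energy distance [8]. The closest hardness results concern selecting random variables to maximize their expected maximum [5]–[7]. There, each candidate has its own freely chosen distribution. Here all sensors and all points are identical, so the whole instance must be encoded in the convolution powers of one distribution. To our knowledge, the three statements above have not appeared before.

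**We use the following conventions:**

- A placement is written $v=(v_1\ge\dots\ge v_\ell>0)$. The other $N-\ell$ points are *empty*.
- The number of entries of $v$ equal to $k$ is $n_k(v)$, and $s_m(v)=\sum_j v_j^m$.
- Expectation is $\mathbb E$, and $x^+=\max(x,0)$. A prime on a random variable denotes an independent copy.
- The total mass of a measure $\nu$ is $|\nu|$, and the unit mass at $x$ is $[x]$.

Section II collects definitions, and Section III formulates the problem. Section IV characterizes the placements that can be best or worst, and Section V treats complexity. Examples and conclusions follow in Sections VI and VII.

## II. Technical Preliminaries

*Definition 2.1:* **(Partition Polytope** [10]**)** Let $\Lambda^M$ be the set of partitions of $M$, so that $|\Lambda^M|=2^{\Theta(\sqrt M)}$ [9]. The partition polytope is the convex hull of the vectors $n(v)=(n_1(v),\dots,n_M(v))$, $v\in\Lambda^M$.

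*Definition 2.2:* **(Majorization Chain)** A placement $v$ majorizes $v'$ if $v_1+\dots+v_k\ge v'_1+\dots+v'_k$ for all $k$, with missing entries read as zero. A chain is a set of placements any two of which are comparable in this order.

*Definition 2.3:* **(Additive Function)** A function on $\Lambda^M$ is additive if it has the form $\sum_j g(v_j)$. Constants are additive, because $\sum_jv_j=M$. We write $\Phi\doteq\Psi$ when $\Phi-\Psi$ is additive.

*Definition 2.4:* **(Tail Masses)** For $0\le t<M$, let $T_t(v)=\sum_{j:v_j>t}v_j$. These numbers determine $v$, and their sum is $s_2$.

Direct expansion gives
$$\sum_{i<j}v_iv_j=\frac{M^2-s_2}{2},\quad \sum_{i<j}v_iv_j(v_i+v_j)=Ms_2-s_3,\quad \sum_{i<j}v_iv_j(v_i-v_j)^2=Ms_3-s_2^2. \tag{1}$$
Since $|v_i-v_j|$ counts the integers $t$ exceeded by exactly one of $v_i,v_j$, we also have
$$\sum_{i<j}v_iv_j|v_i-v_j|=\sum_tT_t(M-T_t)=Ms_2-\sum_tT_t^2. \tag{2}$$

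*Definition 2.5:* **(Exponential Time Hypothesis)** This hypothesis (ETH) asserts that, for some $c>0$, 3-SAT on $r$ variables has no deterministic algorithm running in time $O(2^{cr})$. It implies that no $2^{o(r)}$-time algorithm decides whether an $r$-vertex graph has an independent set of a given size [12].

## III. Problem Formulation

### A. Observation Model

A *sensor with $q$ levels* is a pair $(P,Q)$ of probability mass functions on an alphabet of size $q$. Its output has law $P$ if the intruder is at its point, and law $Q$ otherwise. The $M$ outputs are independent given the location of the intruder, which is uniform on the $N$ points. The model of [1] is the case $q=2$, with $P(1)=P_D$ and $Q(1)=P_F$.

### B. Performance Criterion

Let $p_j(\bar y)$ be the probability of the output vector $\bar y$ when the intruder is at point $j$. The fusion center applies the MAP rule. Minimizing its error probability $P_e(v)$ amounts to maximizing the *score*
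$$W(v)=N\,(1-P_e(v))=\sum_{\bar y}\max_{1\le j\le N}p_j(\bar y).$$

### C. Calculation of the Score

Put $\alpha=P(\{y:Q(y)=0\})$. Let $L_k$ be a product of $k$ independent copies of $P(Y)/Q(Y)$, where $Y\sim Q$, and set $L_0=1$. Let $F_k$ be the distribution function of $L_k$.

If a level with $Q(y)=0$ is observed at point $j$, then only $p_j(\bar y)$ can be positive. For every other $\bar y$ we may divide by $\prod_iQ(y_i)$. This gives
$$W(v)=\sum_j\big[1-(1-\alpha)^{v_j}\big]+\mathbb E\max_{1\le j\le N}L^{(j)}, \tag{3}$$
where the $L^{(j)}\sim L_{v_j}$ are independent and empty points have $v_j=0$.

Let $W_0$ denote the score for $N=M+1$. An empty point then exists, so
$$W_0(v)=\sum_k n_k(v)\big[1-(1-\alpha)^k\big]+1+\int_1^\infty\Big(1-\prod_kF_k(t)^{n_k(v)}\Big)dt. \tag{4}$$
Note that $W_0\le M+1$. For every $N$, equation (3) shows that
$$W(v)\le W_0(v),\quad\text{with equality if } v \text{ leaves a point empty.} \tag{5}$$

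### D. Problem Statement

Given $M\le N$, we want to determine which placements are the unique maximizer, or the unique minimizer, of $W$ for some sensor. We also want to know how hard it is to find a maximizer for a given sensor.

## IV. Characterization of the Best and Worst Placements

After one definition and two lemmas on the design of sensors, we give the two characterizations.

*Definition 4.1:* **(Attainable Function)** A function $\Phi$ on $\Lambda^M$ is attainable (with $q$ levels) if, for every $\gamma>0$, there are a sensor (with at most $q$ levels) and constants $a>0$ and $c$ such that $|aW_0(v)+c-\Phi(v)|\le\gamma$ for all $v$.

Attainability is preserved by positive scaling and by adding constants. A unique maximizer or minimizer of an attainable function has the same property for $W_0$, for a suitable sensor.

For a finitely valued real random variable $X$, let
$$U_X(v)=\mathbb E\max(0,S_1,\dots,S_\ell),$$
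where the $S_j$ are independent and $S_j$ is a sum of $v_j$ independent copies of $X$. Below, "const" denotes a quantity that does not depend on $v$.

***Lemma 4.1:*** Let $X$ take $q$ values, with $\mathbb EX<0$. For every real $b$ and every $A>0$, the function $U_X+bs_2-As_3$ is attainable with $q+3$ levels.

*Proof:* For small $\delta>0$, put
$$\varepsilon=\frac{\delta^3}{8A},\qquad \sigma=\frac{b-A(M+1)}{4A},\qquad \rho=\frac12+\sigma\delta .$$
The sensor has two modes with disjoint alphabets. Each unit chooses its mode independently of everything else.

- With probability $\delta$ it acts as the binary sensor with $(P_F,P_D)=(\rho,1)$.
- With probability $1-\delta$ it acts as a *weak* sensor. Its levels are the values $x$ of $X$, with $Q(x)=\Pr(X=x)$ and $P(x)=(1+\varepsilon)^xQ(x)$, and one further level $*$ with $Q(*)=0$ and
$$P(*)=1-\mathbb E(1+\varepsilon)^X=-\varepsilon\,\mathbb EX+O(\varepsilon^2)>0.$$

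The set $D$ of units in the binary mode is revealed by the outputs and has the same law under every hypothesis. Hence
$$W_0=\sum_D\delta^{|D|}(1-\delta)^{M-|D|}\,W_D,$$
where $W_D$ is the score conditional on $D$.

**Calculation of $W_\emptyset$:** In (3) the first sum equals $MP(*)+O(\varepsilon^2)$, and the maximum equals $(1+\varepsilon)^{\max(0,S_1,\dots,S_\ell)}$. Thus
$$W_\emptyset=\text{const}+\varepsilon U_X+O(\varepsilon^2).$$

**Calculation of $W_D$ for $D\neq\emptyset$:** Replacing $P$ by $Q$ in the weak mode moves each $p_j$ by $O(\varepsilon)$ in $\ell_1$ norm and makes the weak units useless. So $W_D=w_\rho(\kappa)+O(\varepsilon)$, where $\kappa$ is the placement formed by the units of $D$, and $w_\rho$ is the score of the binary sensor in the presence of an empty point.

For that sensor, $L_k$ equals $\rho^{-k}$ with probability $\rho^k$ and is zero otherwise. Splitting according to the first point with a nonzero ratio, we get, for $\kappa$ with $m$ entries,
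$$w_\rho(\kappa)=\sum_{j=0}^{m}\prod_{i\le j}(1-\rho^{\kappa_i}).$$
In particular,
$$w_\rho(2)-w_\rho(1,1)=(2\rho-1)(1-\rho)=\sigma\delta+O(\delta^2),$$
$$w_{1/2}(3)=w_{1/2}(1,1,1)=\tfrac{15}{8},\qquad w_{1/2}(2,1)=\tfrac{17}{8}.$$

Let $C_m=\sum_j\binom{v_j}{m}$. There are $C_2$ pairs $D$ of shape $(2)$, and $(M-2)C_2-3C_3$ triples $D$ of shape $(2,1)$. All singletons have the same shape, and the sets with $|D|\ge4$ contribute $O(\delta^4)$. Therefore
$$W_0=\text{const}+\varepsilon U_X+\delta^3\Big[\Big(\sigma+\frac{M-2}{4}\Big)C_2-\frac34C_3\Big]+O(\delta^4).$$
Now use $s_2=2C_2+M$ and $s_3=6C_3+6C_2+M$. With our choice of $\varepsilon$ and $\sigma$, this becomes
$$W_0=\text{const}+\varepsilon\,\big[U_X+bs_2-As_3+O(\delta)\big].\qquad\blacksquare$$

Next let $V$ be a finitely valued random variable with negative integer values, and put $R=M\max|V|$. Let $J\ge R$ be a finitely valued random variable. Write $Z_k$ for a sum of $k-1$ independent copies of $V$, and define
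$$G(v)=\sum_{i<j}v_iv_j\,\mathbb E\big|J-J'+Z_{v_i}-Z'_{v_j}\big|, \tag{6}$$
with the four variables in each term independent.

***Lemma 4.2:*** (a) Let $\omega$ be a finitely supported nonnegative measure on $\mathbb R$, and let $h(k)=\int\mathbb E(x+Z_k)^+\,\omega(dx)$. For every real $b$ and every $A>0$, the function
$$\tfrac12G(v)+\sum_jv_jh(v_j)+bs_2-As_3$$
is attainable with $|\operatorname{supp}V|+|\operatorname{supp}J|+|\operatorname{supp}\omega|+3$ levels.

(b) Every function $\Phi\doteq G$ is attainable.

*Proof:* (a) For small $\eta>0$, put $\zeta=1-\eta-\eta^2|\omega|$ and let $X$ have the law
$$\zeta\,\mathrm{Law}(V)+\eta\,\mathrm{Law}(J)+\eta^2\omega .$$
Then $\mathbb EX<0$. Call a summand *exceptional* if it is drawn from the second or third component. A sum without exceptional summands is negative. A sum made of at least one copy of $J$ and otherwise of copies of $V$ is nonnegative. So the contributions to $U_X$ are as follows.

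- No exceptional summand contributes $0$.
- A single summand from $J$ contributes $\eta\zeta^{M-1}\sum_jv_j\big(\mathbb EJ+(v_j-1)\mathbb EV\big)$, which is affine in $s_2$.
- A single summand from $\omega$ contributes $\eta^2\zeta^{M-1}\sum_jv_jh(v_j)$.
- Two summands from $J$ contribute, by $\max(x,y)=\frac12(x+y+|x-y|)$, the product of $\eta^2\zeta^{M-2}$ and
$$\sum_j\binom{v_j}{2}\big(2\mathbb EJ+(v_j-2)\mathbb EV\big)+\sum_{i<j}v_iv_j\Big(\mathbb EJ+\frac{v_i+v_j-2}{2}\,\mathbb EV\Big)+\frac12G(v).$$
By (1), the multiples of $s_3$ in the two sums cancel, and what remains of these sums is affine in $s_2$.
- All other patterns have total probability $O(\eta^3)$.

Thus, for explicit numbers $c_1,c_2$ that do not depend on $v$,
$$U_X=c_1+c_2s_2+\eta^2\Big[\tfrac12G+\sum_jv_jh(v_j)+O(\eta)\Big].$$
Fix $\eta$ small, and apply Lemma 4.1 with $\eta^2b-c_2$ and $\eta^2A$ in place of $b$ and $A$.

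(b) Let $\Phi=G+\sum_jg(v_j)$, and let $-B$ be the largest value of $V$. For $1\le m\le M$, put $x_m=(m-1)B+1\in\{1,\dots,R\}$. The number $\mathbb E(x_m+Z_k)^+$ is zero for $k>m$ and positive for $k=m$. Solving a triangular system, we obtain a signed measure $\omega_1$ on the $x_m$ whose function $h$ equals $g(k)/(2k)$ for $1\le k\le M$.

The counting measure $\omega_2$ on $\{0,\dots,R\}$ has
$$h(k)=\tfrac12\,\mathbb E\big[(R+Z_k)(R+Z_k+1)\big],$$
a quadratic polynomial in $k$ with leading coefficient $(\mathbb EV)^2/2>0$. For large $C>0$, the measure $\omega=\omega_1+C\omega_2$ is nonnegative. Apply (a) with $A=C(\mathbb EV)^2/2$, and with $b$ chosen to cancel the linear coefficient of the quadratic. This shows that $\Phi/2+\text{const}$ is attainable. $\blacksquare$

*Remark 4.1:* These constructions are effective. The error terms come only from second-order Taylor estimates, union bounds over at most four units, and the bounds $W_0\le M+1$ and $U_X\le M\max|X|$. Hence every implied constant, and the reciprocal of every smallness threshold, is at most a fixed polynomial in $M$ and the magnitudes of the data. The data are the atoms of $X,V,J,\omega$ and the numbers $|\omega|,b,A,1/A,1/|\mathbb EX|$.

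Suppose that $V$ and $J$ have integer values bounded by a polynomial in $M$, and that their probabilities, $g$ and $\gamma$ are rational. Then $\eta$ and $\delta$ can be taken to be powers of $1/2$ with polynomially many digits. The sensor in (b) is therefore rational and computable in polynomial time. Each $L_k$, $k\le M$, takes only the values $0$ and $(1+\varepsilon)^x\rho^{-i}$, where $0\le i\le M$ and $x$ is a polynomially bounded integer. So the laws of $L_1,\dots,L_M$ can also be listed in polynomial time, by repeated convolution.

The main result of this section is the following.

***Theorem 4.1:*** Let $M\le N$, and let $\lambda\in\Lambda^M$ have $d$ distinct nonzero entries. Unless $M=N=2$ and $\lambda=(1,1)$, there is a sensor with at most $d+4\le\sqrt{2M}+4$ levels for which $\lambda$ is the unique optimal placement. For $M=N=2$, every sensor satisfies $P_e(2,0)\le P_e(1,1)$.

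*Proof:* We have $d(d+1)/2\le M$, so $d\le\sqrt{2M}$. The case $M=1$ is trivial. Three cases remain.

**Case A: $\lambda$ leaves a point empty.** Take $V=-1$ and $J=M$. By (2) and (6),
$$G=Ms_2-\sum_tT_t^2 .$$
Define $H(k)=\sum_{t=0}^{k-1}T_t(\lambda)$. Then
$$\sum_jv_jH(v_j)=\sum_tT_t(v)T_t(\lambda).$$
The second differences of $H$ are $T_k(\lambda)-T_{k-1}(\lambda)\ge-M$. Hence $H(k)+Mk^2$ is a convex sequence on $\{1,\dots,M\}$.

Choose a supporting line of this sequence at each of the $d$ distinct entries of $\lambda$, and let $\varphi$ be the maximum of these lines. Then $\varphi(k)-Mk^2\le H(k)$ for $1\le k\le M$, with equality at the entries of $\lambda$. Since $\varphi$ is convex and piecewise linear with at most $d-1$ breakpoints, we can write
$$\varphi(k)=a_0+a_1k+\sum_{i=1}^{d-1}\omega_i\,(x_i-k+1)^+,\qquad \omega_i\ge0 .$$
Apply Lemma 4.2(a) with $\omega=\sum_i\omega_i[x_i]$, $A=M$ and $b=a_1-M/2$. It shows that
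$$\Phi(v)=\sum_jv_j\big(\varphi(v_j)-Mv_j^2\big)-\frac12\sum_tT_t(v)^2 \tag{7}$$
is attainable with $1+1+(d-1)+3=d+4$ levels. Moreover, $\Phi(\lambda)=\frac12\sum_tT_t(\lambda)^2$, and
$$\Phi(v)\le\sum_tT_t(v)T_t(\lambda)-\frac12\sum_tT_t(v)^2=\Phi(\lambda)-\frac12\sum_t\big(T_t(v)-T_t(\lambda)\big)^2 .$$
So $\lambda$ is the unique maximizer of $\Phi$, and hence of $W_0$ for a suitable sensor. By (5), for every $v\ne\lambda$,
$$W(v)\le W_0(v)<W_0(\lambda)=W(\lambda).$$

**Case B: $M=N\ge3$ and $\lambda=(1,\dots,1)$.** Fix $0<\alpha<1$. Consider the three-level sensor that reports correctly whether the intruder is present with probability $\alpha$, and reports an erasure otherwise. Here $L_1$ equals $1$ with probability $1-\alpha$ and is zero otherwise. Equation (3) gives
$$W(\lambda)=N\alpha+1-\alpha^N .$$
Any other placement has an entry $k\ge2$, and for such $k$ we have $1-(1-\alpha)^k\le k\alpha-\alpha^2$. Its score is therefore at most $N\alpha+1-\alpha^2<W(\lambda)$.

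**Case C: $M=N=2$ and $\lambda=(1,1)$.** For any sensor, $2P_e(1,1)-2P_e(2,0)$ equals
$$\sum_{y,z}\Big[\min\{P(y)Q(z),Q(y)P(z)\}-\min\{P(y)P(z),Q(y)Q(z)\}\Big].$$
The nonnegativity of this sum is a known inequality [13], whose standard proof we recall. Terms involving a level with $P(y)Q(y)=0$ vanish. For the other levels, put
$$a_y=\operatorname{sgn}\big(P(y)-Q(y)\big)\min\{P(y),Q(y)\},\qquad u_y=\frac{\max\{P(y),Q(y)\}}{\min\{P(y),Q(y)\}}-1 .$$
Checking equal and opposite signs shows that the $(y,z)$ term is $a_ya_z\min(u_y,u_z)$. The sum thus equals
$$\int_0^\infty\Big(\sum_{y:u_y>t}a_y\Big)^2dt\ \ge\ 0.\qquad\blacksquare$$

Theorem 4.1 locates the source of the exclusion rule in [1]. Its two-point case holds for all sensors, whereas for $N\ge3$ a third level already overturns it. Case A does not use $M\le N$, so it also covers every placement with an empty point when $M>N$.

***Corollary 4.1:*** For $3\le M\le N$, the only set of placements that contains an optimum for every sensor is $\Lambda^M$ itself. For $6\le M\le N$, no majorization chain contains an optimum for every sensor with at most six levels.

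The first statement is immediate. For the second, note that $(4,1,\dots,1)$ and $(3,3,1,\dots,1)$ are incomparable and have $d\le2$. The corollary makes no claim about the conjecture of [1] for binary sensors.

We now turn to the placements that can be worst, which are far more constrained.

***Theorem 4.2:*** Let $M<N$. A placement $\lambda$ is the unique maximizer of $P_e$ for some sensor if and only if $n(\lambda)$ is a vertex of the partition polytope. For every sensor, at least one maximizer of $P_e$ is a vertex.

*Proof:* Here $W=W_0$. Since $\mathbb EL_k\le1$, we have $F_k(t)>0$ for $t\ge1$. The product in (4) is then the exponential of a linear function of $n$. So (4) extends to a concave function on the polytope, and its minimum is attained at a vertex. A point that is not a vertex is a convex combination of other placements, and by concavity it cannot be the unique minimizer.

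Conversely, a vertex $n(\lambda)$ is the unique minimizer of some linear function $\sum_kg(k)n_k=\sum_jg(v_j)$. Take $V=-1$ and $J=M$. For large $C$, the placement $\lambda$ is also the unique minimizer of $G+C\sum_jg(v_j)$. This function is attainable by Lemma 4.2(b). $\blacksquare$

Shlyk observed that a vertex has at most $\log_2(M+1)$ distinct entries (see [11]). Indeed, if two different sets of its entry sizes had equal sums, then exchanging them in either direction would exhibit it as a midpoint. Thus only $M^{O(\log M)}$ placements can be uniquely worst. For $M=100<N$, the counts in [11] show that all $190{,}569{,}292$ placements can be uniquely best, while exactly $59{,}294$ can be uniquely worst.

## V. A Complexity Approach

Theorem 4.1 rules out shortening the search before the sensor is known. In this section we show that knowing the sensor does not help much either.

To separate searching from evaluating, we let the input consist of $M$ in unary, $N\ge M$, a rational sensor, and the laws of $L_1,\dots,L_M$ given as lists. By (3), any one placement can then be evaluated in polynomial time. Exhaustive search therefore takes $2^{O(\sqrt M)}$ times a polynomial in the input length.

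***Theorem 5.1:*** For this input, with the number of levels unrestricted, finding an exactly optimal placement is NP-hard. Under ETH, no deterministic algorithm does so in time $2^{o(\sqrt M)}$ times a polynomial in the input length. Both statements hold with $N=M$ and with $N=M+1$.

*Proof:* We are given a graph on the vertices $1,\dots,r$ and an integer $m$, and must decide whether there is an independent set of size $m$. Put $M=4r^2+r$. For $I\subseteq\{1,\dots,r\}$, define $v^I\in\Lambda^M$ by taking, for each vertex $i$, the two entries
$$4i-3,\ 4i\quad\text{if } i\in I,\qquad\qquad 4i-2,\ 4i-1\quad\text{if } i\notin I .$$
Each $v^I$ has distinct entries and leaves a point empty, and
$$s_2(v^I)=s_2(v^\emptyset)+4|I| .$$
We build an attainable function that recognizes the independent sets of size $m$.

**Step 1: A function minimized exactly by the $v^I$.** Let $E_t(v)=\sum_j(v_j-t)^+$ for $0\le t\le M$. These numbers determine $v$, and
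$$T_t=(t+1)E_t-tE_{t+1}.$$
Adding a vertex $i$ to $I$ raises $E_{4i-2}(v^I)$ and $E_{4i-1}(v^I)$ by one and leaves the other $E_t$ unchanged.

Let $T_t^*$ and $E_t^*$ be the averages of $T_t$ and $E_t$ over the two placements $v^\emptyset$ and $v^{\{1,\dots,r\}}$. Put $e_t=E_t(v)-E_t^*$, so that $e_0=e_M=0$. Summing the identity
$$\big((t+1)e_t-te_{t+1}\big)^2=t(t+1)(e_t-e_{t+1})^2+(t+1)e_t^2-te_{t+1}^2$$
over $t$ gives
$$\sum_{t=0}^{M-1}(T_t-T_t^*)^2=\sum_{t=1}^{M-1}t(t+1)(e_t-e_{t+1})^2+2\sum_{t=1}^{M-1}e_t^2 . \tag{8}$$

We have $e_t\in\mathbb Z+\frac12$ when $t$ has the form $4i-2$ or $4i-1$, and $e_t\in\mathbb Z$ otherwise. Subject to these constraints, all terms on the right of (8) are simultaneously minimal exactly when $e_{4i-2}=e_{4i-1}=\pm\frac12$ for each $i$ and all other $e_t$ vanish. This says that $v=v^I$ for some $I$. A term that is not minimal exceeds its minimum by at least $1$.

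Let $\Delta(v)$ be the quantity (8) minus its minimum. Each $T_t$ is additive, so
$$\Delta\doteq\sum_tT_t^2,\qquad \Delta(v^I)=0,\qquad \Delta(v)\ge1\ \text{ for every other } v. \tag{9}$$

**Step 2: Encoding the edges.** Put $B=M^3$ and $\beta=B+\frac12$. Let $V$ equal $-B$ or $-B-1$ with equal probability, so that $R=M(B+1)$. For $k\ge k'$,
$$Z'_{k'}-Z_k=(k-k')B+K-K', \tag{10}$$
where $K\sim\mathrm{Bin}(k-1,\frac12)$ and $K'\sim\mathrm{Bin}(k'-1,\frac12)$ are independent. We have $|K-K'|<M$, and the largest value of $K-K'$ is $k-1$.

We claim that there is an even function $\psi$ on $\mathbb Z$ such that, for $1\le k,k'\le M$,
$$\mathbb E\,\psi(Z_k-Z'_{k'})=\begin{cases}-1/(kk')&\text{if } k=4i,\ k'=4i' \text{ and } ii' \text{ is an edge},\\ 0&\text{otherwise.}\end{cases}$$
Let $\psi$ vanish outside the points $\pm(xB+y)$ with $1\le x\le y\le M-1$. This settles the equations with $k=k'$.

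Now fix $x=k-k'\ge1$. Since $B\ge2M$, the equation for $k$ involves only the unknowns $\psi(xB+y)$ with $x\le y\le k-1$. The last of these has a positive coefficient. The equations for $k=x+1,\dots,M$ therefore form an invertible triangular system, which proves the claim. It follows that
$$\sum_{i<j}v_iv_j\,\mathbb E\,\psi(Z_{v_i}-Z'_{v_j})=-\Gamma(v),\qquad \Gamma(v)=\sum_{\text{edges } ii'}n_{4i}(v)\,n_{4i'}(v)\ge0 . \tag{11}$$
In particular, $\Gamma(v^I)$ is the number of edges inside $I$.

**Step 3: The choice of $J$.** Put $\theta=1/(1+4\max|\psi|)$ and $u(z)=z^2+\theta\psi(z)$. The second differences
$$\mu_x=u(x+1)-2u(x)+u(x-1)$$
lie in $[1,3]$. As $u$ is even and $u(0)=0$, for integers $|z|\le R$ we have
$$u(z)=\frac{\mu_0}{2}|z|+\sum_{x=1}^R\mu_x\,(|z|-x)^+ .$$
Let $J$ have the law $\nu/|\nu|$, where
$$\nu=\sum_{x=1}^R\big([3Rx]+\mu_x\,[3Rx+x]\big).$$
Atoms belonging to different indices $x$ are at least $2R$ apart. Also, $|z+x|+|z-x|=2x+2(|z|-x)^+$ for $x\ge0$, which is constant on $|z|\le R$ if $x\ge R$. Pairing opposite differences of atoms, we obtain, for integers $|z|\le R$,
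$$|\nu|^2\,\mathbb E|J-J'+z|=\text{const}+c_0|z|+2u(z),\qquad c_0=\sum_{x=1}^R(1+\mu_x^2)-\mu_0\ge1 . \tag{12}$$

**Step 4: Calculation of $G$.** By (10), $\mathbb E|Z_k-Z'_{k'}|$ equals $\beta|k-k'|$ for $k\ne k'$, and is at most $M$ for $k=k'$. Hence (2) gives
$$\sum_{i<j}v_iv_j\,\mathbb E|Z_{v_i}-Z'_{v_j}|=\beta\Big(Ms_2-\sum_tT_t^2\Big)+\xi(v).$$
Here $0\le\xi\le M^3/2$, and $\xi(v)=0$ if the entries of $v$ are distinct.

Next, $\mathbb E(Z_k-Z'_{k'})^2=\beta^2(k-k')^2+(k+k'-2)/4$. So (1) gives
$$\sum_{i<j}v_iv_j\,\mathbb E(Z_{v_i}-Z'_{v_j})^2\doteq-\beta^2s_2^2 .$$
Substituting (12) into (6), and using these two relations together with (1), (9) and (11), we find that $|\nu|^2G\doteq\Phi$, where
$$\Phi(v)=-c_0\big(\beta\Delta(v)-\xi(v)\big)-2\beta^2\big(s_2(v)-s_2(v^\emptyset)-4m\big)^2-2\theta\,\Gamma(v).$$
By Lemma 4.2(b), $\Phi$ is attainable.

**Step 5: The reduction.** Call $v$ *good* if $v=v^I$ for an independent set $I$ of size $m$. Good placements have $\Phi=0$. Every other placement has $\Phi\le-2\theta$, because all three terms of $\Phi$ are nonpositive and one of the following applies.

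- If $v$ is not of the form $v^I$, the first term is at most $-M^3/2\le-2$.
- If $v=v^I$ with $|I|\ne m$, the second term is at most $-32\beta^2$.
- If $v=v^I$ and $I$ contains an edge, the third term is at most $-2\theta$.

Take the sensor that attains $\Phi$ with tolerance $\gamma=\theta/2$. Every good placement then has a larger value of $W_0$ than every placement that is not good. By (5), the same is true of $W$. So the graph has an independent set of size $m$ if and only if an optimal placement is good, and this is easily checked.

The values of $V$ and $J$ are integers of absolute value at most $3R^2+R$. The numbers $\psi(z)$ solve rational linear systems of polynomial size, and all the remaining data are explicit in them. By Remark 4.1, the sensor and the laws of $L_1,\dots,L_M$ are computable in time polynomial in $r$. This proves NP-hardness. Since $\sqrt M=O(r)$, the stated running time would decide the independent set problem in time $2^{o(r)}$, contrary to ETH. $\blacksquare$

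Under ETH, then, enumerating all partitions is optimal up to the constant in the exponent. In contrast, for $M<N$ a worst placement can be found with $M^{O(\log M)}$ evaluations, by Theorem 4.2 and the bound that follows it.

## VI. Examples

The values in this section come from the closed formulas above.

***Example 6.1:*** **The construction for $M=5$**

For $(M,N)=(5,6)$, the binary optima reported in [1] include every placement except $\lambda=(3,1,1)$. For this $\lambda$, the tail masses are $(5,3,3,0,0)$, and $H(k)+5k^2$ takes the values $10,28,56,91,136$. In Case A we may therefore take
$$\varphi(k)=28k-28+10\,(2-k)^+ .$$
The variable $X$ takes the values $-1,1,5$, and the resulting sensor has six levels. The function $\Phi$ of (7) is listed in the table below.

***Example 6.2:*** **A three-level sensor for $M=5$**

Particular placements can be realized more simply. Let $Q=(0.2,\,0.8,\,0)$ and $P=(0,\,0.87,\,0.13)$, with $(M,N)=(5,6)$. Writing $\pi_j=\prod_{i\le j}(1-0.8^{v_i})$, equation (3) becomes
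$$W(v)=\ell+\pi_\ell-\sum_{j=1}^{\ell}0.87^{v_j}\,(1-\pi_{j-1}).$$

| $v$ | $\Phi$ in Example 6.1 | $W$ in Example 6.2 |
|---|---|---|
| $(5)$ | $-127.5$ | $1.672320$ |
| $(4,1)$ | $-15.5$ | $1.761728$ |
| $(3,2)$ | $19.5$ | $1.788147$ |
| $(3,1,1)$ | $\mathbf{21.5}$ | $\mathbf{1.788992}$ |
| $(2,2,1)$ | $16.5$ | $1.784256$ |
| $(2,1,1,1)$ | $16.5$ | $1.781248$ |
| $(1,1,1,1,1)$ | $12.5$ | $1.737472$ |

In both columns $(3,1,1)$ is the unique maximizer. The table also illustrates Theorem 4.2. The vector $n(2,1,1,1)$ is the midpoint of $n(2,2,1)$ and $n(1,1,1,1,1)$. The score of $(2,1,1,1)$ is therefore at least the average of their scores, for this sensor and for every other.

## VII. Conclusions

For $M\le N$ and sensors with arbitrary finite alphabets, we have determined all placements that can be strictly optimal: only $(1,1)$ on two points is missing. For $M<N$, the placements that can be strictly worst are the vertices of the partition polytope. Exact optimization over general sensors is NP-hard, and under ETH the exponent of exhaustive search has the right order.

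The sensors built in Lemmas 4.1 and 4.2 are weak, and they separate placements by small margins. Our lower bounds therefore do not address approximate optimization, and they do not apply to binary sensors. Two questions remain open. The first is whether a number of levels independent of $M$ suffices in Theorem 4.1. The second is which placements without an empty point can be strictly optimal when $M>N$.
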